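# The Inner Solver of the Feature Generating Machine Can Diverge: A Sharp Momentum Threshold for Optimistic Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The Feature Generating Machine (FGM) solves its subproblems by an accelerated proximal gradient method. Each line search first enlarges the previous step by a factor $1/\eta$ and then backtracks, while the momentum ignores these changes. We ask how much momentum such a line search can tolerate. We first show that, for every $\eta\in(0,1)$, the usual accelerated momentum can make the objective grow exponentially. This happens on strongly convex quadratics in two variables, from all but an arbitrarily small fraction of starting directions. It also happens on an FGM subproblem with two features, which refutes the convergence theorem stated for the solver. We then determine the exact threshold for a constant momentum $\beta$: the objective converges to its minimum on every convex problem with a Lipschitz loss gradient if and only if $\beta\le\eta$.

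## 1. Introduction

Feature selection on large data sets requires solving many convex subproblems quickly. A global Lipschitz constant often overestimates the local curvature, so practical solvers let the step size grow. The FGM of Tan, Tsang and Wang (2012) does this in a particularly cheap way. Following Toh and Yun (2010), its accelerated proximal gradient (APG) solver begins each line search with the previous step divided by $\eta$. The extrapolated point stays fixed during the search, so one gradient and one set of cached inner products serve every trial step. We call this line search *optimistic*.

The theory of this solver leaves two issues. First, Theorem 4 of Tan et al. asserts an $O(1/k^2)$ rate, but its proof assumes that the accepted steps never increase. Second, the known accelerated backtracking schemes with increasing steps adjust the momentum to the step size (Nesterov, 2013; Scheinberg et al., 2014; Calatroni and Chambolle, 2019). Their analyses show that this adjustment is sufficient. They do not show that it is needed, and one might expect the sufficient decrease test to prevent any harm.

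We therefore ask: *how much momentum can an optimistic line search tolerate?* Our contributions are as follows.

- For every $\eta$ and every momentum sequence tending to one, the method diverges exponentially on a strongly convex quadratic in two variables.
- For every $\eta$ and every regularization parameter $C$, it diverges on a squared hinge subproblem of FGM, started at zero.
- A constant momentum $\beta$ is safe on all problems exactly when $\beta\le\eta$. Sufficiency comes from a standard potential function. The main work is to construct a failing problem for every $\beta>\eta$.

Section 2 describes the algorithm. Section 3 proves divergence, and Section 4 establishes the threshold. Related studies are discussed in Section 5, and Section 6 concludes.

## 2. APG with an Optimistic Line Search

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$ for a real number $x$, and $\theta=1/\eta>1$. We minimize $F=P+\Omega$ on a Euclidean space. Both functions are finite and convex, $\nabla P$ is $L$-Lipschitz, and $F$ has a minimizer $\omega^*$ with value $F^*$. Let
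$$D(x,v)=P(x)-P(v)-\langle\nabla P(v),x-v\rangle .$$

**Algorithm 1.** Given $\omega^0$, $L$, $\eta\in(0,1)$ and momenta $\beta_k\in[0,1]$, set $v^1=\omega^0$ and $s_0=1/L$. For $k=1,2,\dots$:

1. Try $s=\theta s_{k-1},\ s_{k-1},\ s_{k-1}/\theta,\dots$ until $\omega=\operatorname{prox}_{s\Omega}(v^k-s\nabla P(v^k))$ satisfies
$$2s\,D(\omega,v^k)\le\|\omega-v^k\|^2. \tag{1}$$
2. Set $s_k=s$, $\omega^k=\omega$ and $v^{k+1}=\omega^k+\beta_k(\omega^k-\omega^{k-1})$.

The step $1/L$ always passes (1), so $s_k\ge1/L$. FGM uses the momentum
$$\beta_k=\frac{\varrho_k-1}{\varrho_{k+1}},\qquad \varrho_1=1,\qquad \varrho_{k+1}=\frac{1+\sqrt{1+4\varrho_k^2}}{2},$$
which tends to one.

FGM also updates the offset of the classifier. Call a training set *symmetric* if $(x,y)$ and $(-x,-y)$ occur equally often. The loss is then an even function of the offset, so an offset initialized at zero stays at zero, which is optimal. With the squared hinge loss, the first subproblem of FGM becomes
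$$\min_\omega\ \frac12\|\omega\|^2+\frac C2\sum_i\big(1-y_i\langle\omega,x_i\rangle\big)_+^2 . \tag{2}$$
On this problem, Algorithm 4 of Tan et al. is exactly Algorithm 1 with $\Omega=\frac12\|\cdot\|^2$ and $\omega^0=0$. Their parameter $\tau_k$ is $1/s_k$. As in their convergence theorem, we study the sequence generated without an early stopping rule.

## 3. Divergence under the Accelerated Momentum

We say that the method *diverges exponentially* if there are $\kappa_1,\kappa_2>0$ with $F(\omega^k)-F^*\ge\kappa_1e^{\kappa_2k}$ for all $k$.

**Theorem 1.** *Let $\eta\in(0,1)$ and $\beta_k\to1$.*

*(a) For every $K\ge1$ there are $0<\mu<\lambda<1$ with the following property. For $P(a,b)=\frac12(\lambda a^2+\mu b^2)$, $\Omega=0$ and $L=1$, Algorithm 1 diverges exponentially from every $(a_0,b_0)$ with $1/K\le|a_0/b_0|\le K$.*

*(b) For every $C>0$ there are a symmetric training set with two features and a valid Lipschitz constant $L$ for which Algorithm 1 diverges exponentially on (2) from $\omega^0=0$.*

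The mechanism is a cycle. Two short steps almost remove the stiff coordinate $a$. The steps then grow for a long time before the line search detects $a$ again. The last few of them give the flat coordinate $b$ a substantial velocity. After the step size collapses, this velocity carries $b$ far beyond its optimum.

### 3.1 A Family of Two-Dimensional Problems

Let $c\in(0,\eta/24)$ be the constant supplied by Lemma 2 below. For a large integer $N$, put
$$S=\theta^N,\qquad \Pi_j=2^j\theta^{j(j+1)/2},\qquad \delta=\frac{S^{-3/4}}{\Pi_N},\qquad \lambda=1-\delta,\qquad \mu=\frac cS .$$
Asymptotic notation in this section refers to $N\to\infty$ and is uniform in the iteration number. Constants may depend on $\eta$, $K$ and the sequence $(\beta_k)$.

To treat both parts of the theorem together, let $P(a,b)=P_1(a)+P_2(b)$ be continuously differentiable and piecewise quadratic, with
$$P_1''=\lambda(1+\mathbf 1_{I_1}),\qquad P_2''=\mu(1+\mathbf 1_{I_2}).$$
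Here $I_1,I_2$ are possibly empty intervals with lengths $|I_1|\le\delta\mu S^{0.1}$ and $|I_2|\le5$. Let $\Omega$ be a quadratic with Hessian $\sigma I$, where $0\le\sigma\le\delta\mu$. We place the minimizer of $F$ at the origin and write $\omega^k=(a_k,b_k)$ and $v^k=(\hat a_k,\hat b_k)$.

A trial step from $v=(\hat a,\hat b)$ gives $v-\frac{s}{1+s\sigma}\nabla F(v)$. In coordinates,
$$a=\frac{1-s\lambda(1+\xi)}{1+s\sigma}\,\hat a,\qquad b=\frac{1-s\mu(1+\xi')}{1+s\sigma}\,\hat b. \tag{3}$$
Here $\xi$ is the fraction of the segment from $0$ to $\hat a$ that lies in $I_1$, so $0\le\xi\le\min(1,|I_1|/|\hat a|)$. The number $\xi'$ is defined in the same way from $\hat b$ and $I_2$. The line search is governed by the ratio
$$\rho=\frac{|\hat a|}{\mu|\hat b|}.$$

**Lemma 1.** *There are constants $c_1,C_1>0$ such that, for large $N$:*

*(i) a step $s\le\theta S$ with $s\rho^2\le c_1$ is accepted;*

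*(ii) a step $s\ge\theta$ with $s\rho^2\ge C_1$ is rejected;*

*(iii) if $|I_1|=o(\delta|\hat a|)$, then $s=1$ is accepted and gives $a=(1+o(1))\delta\hat a$.*

**Proof.** The displacement $(\Delta_a,\Delta_b)$ is parallel to $\nabla F(v)$, so $|\Delta_a/\Delta_b|\asymp\rho$. Also
$$\tfrac\lambda2\Delta_a^2\le D\le\lambda\Delta_a^2+\mu\Delta_b^2.$$
In (i) we have $s\mu\le1/4$, so (1) holds once $4s\Delta_a^2\le\Delta_b^2$. For (ii), the test fails when $(s\lambda-1)\Delta_a^2>\Delta_b^2$, and $s\lambda-1\ge s(1-\eta)/2$.

In (iii) we have $\xi=o(\delta)$, which gives the formula for $a$. Finally,
$$D\le\tfrac\lambda2\Delta_a^2+|I_1||\Delta_a|+\mu\Delta_b^2\le\tfrac12(\Delta_a^2+\Delta_b^2).\qquad\blacksquare$$

### 3.2 Analysis with Prescribed Steps

We first study (3) with prescribed step sizes, and afterwards check that the line search selects them.

Put $u_k=b_k-b_{k-1}$ and $A_k=|b_k|+|u_k|$. Given $\gamma>0$, call time $k$ *regular* if $A_k\ge1/2$ and
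$$|b_k+iu_k|\ge\gamma(1+i)A_k\qquad\text{for all integers }i\ge0 .$$
This condition ensures that the flat coordinate crosses zero without landing close to it.

**Lemma 2 (flat coordinate).** *There are $c\in(0,\eta/24)$ and $\gamma>0$, depending only on $\eta$, such that the following hold for large $N$.*

*(i) Let $k\ge N$ be regular. Let the next $N+3$ steps be $1,1,\theta,\theta^2,\dots,\theta^N,s$, where $s\le\theta S$ is an integer power of $\theta$. Then*
$$\tfrac\gamma2A_k\le|\hat b_{k+i}|\le2NA_k\qquad(1\le i\le N+3).$$
*Moreover, time $k'=k+N+3$ is regular, and $2A_k\le A_{k'}\le4NA_k$.*

*(ii) Let $b_0=1+o(1)$. Let the run begin with $O(1)$ steps of size at most one, followed by $\theta,\theta^2,\dots,s_k$. Suppose either that $I_2=\emptyset$ and $s_k=S$, or that $I_2\supset[0,3/2]$ and $s_k=\theta S$. Then $1/2\le\hat b_i\le2$ for $i\le k$, time $k$ is regular, and $A_k\le2$.*

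Appendix A contains the proof.

For the stiff coordinate, call time $k$ *aligned* if $0\le a_{k-1}/\hat a_k\le1$. Suppose that $k$ is aligned and $a_k=-m\hat a_k$ with $m>0$. Since $\hat a_{k+1}=(1+\beta_k)a_k-\beta_ka_{k-1}$, time $k+1$ is also aligned, and
$$(1+\beta_k)m\le|\hat a_{k+1}/\hat a_k|\le(1+\beta_k)m+1. \tag{4}$$

**Lemma 3 (stiff coordinate).** *Let $k$ be aligned, with $|I_1|=O(|\hat a_k|)$. If the steps starting at time $k$ are $\theta,\dots,\theta^j$, where $j\le N$, then $k+j$ is aligned and*
$$|\hat a_{k+j}|=\Pi_j\,S^{o(1)}|\hat a_k|.$$

**Proof.** By (3), the step $\theta^i$ has multiplier $-m$ with $m\asymp\theta^i$. Thus alignment is preserved, and the ratio in (4) is comparable to $\theta^i$. It follows that $\xi\to0$ as $i\to\infty$.

The iteration number is at least $i$, so the momentum also tends to one as $i\to\infty$. Hence the ratio in (4), divided by $2\theta^i$, lies between positive constants and tends to one, uniformly in $k$ and $N\ge i$. The product of these factors over $i\le j$ is $e^{o(N)}=S^{o(1)}$. $\blacksquare$

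### 3.3 A Self-Sustaining Cycle

Call a regular time $k\ge N$ a *peak* if
$$s_k\ge1,\qquad -1\le \frac{a_{k-1}}{a_k}\le0,\qquad p_k:=\log_S\frac{|a_k|}{\mu A_k}\in[0.2,\,0.52].$$

**Proposition 1.** *Let $L$ be an integer power of $\theta$ and let $N$ be large. If $k$ is a peak of Algorithm 1, then the next steps have the form in Lemma 2(i), and $k'=k+N+3$ is a peak.*

**Proof.** We verify the steps in order. As long as they have the stated form, Lemma 2 gives $|\hat b_{k+i}|=A_kS^{o(1)}$.

*The two short steps.* We have $\hat a_{k+1}/a_k\in[1,3]$, so $\rho=S^{p_k+o(1)}\to\infty$. Every trial $s\ge\theta$ is therefore rejected. Since $|a_k|\ge\mu S^{0.2}/2$, we have $|I_1|=o(\delta|a_k|)$. Thus $s=1$ is accepted, and $a_{k+1}=(1+o(1))\delta\hat a_{k+1}$.

Next, $\hat a_{k+2}=-(1+o(1))a_k$, and the same argument gives a second unit step. The numbers $a_{k+1}$ and $a_{k+2}$ have opposite signs and magnitudes comparable to $\delta|a_k|$. Hence $k+3$ is aligned and $|\hat a_{k+3}|\asymp\delta|a_k|$.

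*The increasing steps.* At time $k+3+j$, the first trial is $\theta^{j+1}$. Lemma 3 gives
$$\rho=S^{p_k-3/4+o(1)}\,\Pi_j/\Pi_N .$$
For $j<N$ this is at most $S^{-1.2}$, so the first trial is accepted.

*The last step.* At time $k'$ we have $\rho=S^{p_k-3/4+o(1)}$. By Lemma 1, the accepted step satisfies $s\asymp\min(S,\rho^{-2})$, which tends to infinity. The multiplier of the stiff coordinate is negative and of order $s$. Since $k'$ is aligned, $-1\le a_{k'-1}/a_{k'}\le0$. Finally,
$$p_{k'}=\log_S(s\rho)+o(1)=\min\{p_k+\tfrac14,\ \tfrac34-p_k\}+o(1).$$
For $p_k\in[0.2,0.52]$, the minimum lies in $[0.23,0.5]$. Regularity follows from Lemma 2. $\blacksquare$

### 3.4 Proof of Theorem 1

It suffices to reach one peak through the steps of Lemma 2(ii). The amplitude $A_k$ then at least doubles every $N+3$ iterations. Between peaks, (3) and Lemma 2 give $|b_{k+i}|\ge\gamma A_k/4$. Since $F-F^*\ge\mu b^2/2$, the divergence is exponential.

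*(a)* Take $I_1=I_2=\emptyset$ and $\sigma=0$. By homogeneity, assume $b_0=1$. Initially $\rho\asymp S$, so the first accepted step is $1$.

If $\beta_1=0$, time $2$ is aligned and $|\hat a_2|\asymp\delta$. If $\beta_1>0$, then $\hat a_2=-(\beta_1+o(1))a_0$, so a second unit step occurs. In that case time $3$ is aligned and $|\hat a_3|\asymp\delta$.

In both cases, Lemmas 2(ii) and 3 show that the trial $\theta^{j+1}$ meets the ratio $\rho=S^{1/4+o(1)}\Pi_j/\Pi_N$. For $j<N$ this is at most $S^{-3/4+o(1)}$. Thus $\theta,\dots,\theta^N$ are accepted. The last of these steps produces a peak with $p_k=1/4+o(1)$.

*(b)* Let $J\ge1$ be the least integer with $\theta^J\ge2$, and put $\alpha=\delta\mu S^{0.05}$. In the original coordinates, define
$$P(\omega)=\frac\lambda2\big[(r_1-\omega_1)_+^2+(r_2+\omega_1)_+^2\big]+\frac\mu2\big[(r_3-\omega_2)_+^2+(r_4+\omega_2)_+^2\big]$$
and $\Omega(\omega)=\frac\sigma2\|\omega\|^2$. Choose $r_1,r_2,r_3,r_4$ within factors $1+o(1)$ of
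$$3^J\alpha,\qquad(3^J+2)\alpha,\qquad1,\qquad3,$$
so that $\lambda r_1^2,\lambda r_2^2,\mu r_3^2,\mu r_4^2$ are rational. Set $\sigma=1/(2CQ)$, where $Q$ is a common denominator large enough that $\sigma\le\delta\mu$. The constant $L=\theta^J$ is valid for $\nabla P$.

The objective $F/\sigma$ has the form (2). Its first loss term comes from $Q\lambda r_1^2$ copies of each of $((1/r_1,0),+1)$ and $((-1/r_1,0),-1)$, and the other terms are obtained in the same way. Dividing $P$, $\Omega$ and $L$ by $\sigma$ leaves the iterates unchanged.

Now move the minimizer to the origin. The starting point becomes $a_0=(1+o(1))\alpha$, $b_0=1+o(1)$. The endpoints of $I_1$ are $\pm(3^J+1+o(1))\alpha$, and those of $I_2$ are $\pm2+o(1)$. The problem therefore belongs to our family.

Prescribe the steps $\theta^{1-J},\dots,1,\theta,\dots,\theta^{N+1}$. Since $\theta^{1-J}>1/2$, the first $J$ multipliers of the stiff coordinate lie in $[-1,0)$ and are bounded away from zero, provided $\hat a\in I_1$. By (4), $|\hat a|$ grows by a factor of at most three at each of these steps, so it does remain in $I_1$. Hence $J+1$ is aligned and $|\hat a_{J+1}|\asymp\alpha$.

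Lemmas 2(ii) and 3 now give $\rho\le S^{-0.7+o(1)}$ throughout, with equality at the last step. By Lemma 1, every prescribed step is accepted at the first trial. The last one produces a peak with $p_k=0.3+o(1)$. $\blacksquare$

**Remark 1.** With feature budget $B=2$, the problem in (b) is the first subproblem that FGM solves. Hence Theorem 4 of Tan et al. is false for the algorithm as stated. Requiring $L$ to be the smallest Lipschitz constant does not help. One can add a third coordinate whose maximal curvature is $L$ and which starts at its optimum.

## 4. The Exact Threshold for Bounded Momentum

A natural safeguard is to stop increasing $\varrho_k$ once it reaches a cap $\bar\varrho$. The momentum then eventually equals $1-1/\bar\varrho$.

**Theorem 2.** *Let $\eta\in(0,1)$, and suppose that $\beta_k=\beta$ for all large $k$.*

*(a) If $\beta\le\eta$, then $F(\omega^k)\to F^*$ on every problem and from every starting point. If $\beta<\eta$, then $\sum_k(F(\omega^k)-F^*)<\infty$.*

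*(b) If $\beta>\eta$, there are a finite-dimensional problem with $\Omega=0$, a valid constant $L$, and a starting point for which $\inf_k(F(\omega^k)-F^*)>0$.*

The largest safe cap is therefore $\bar\varrho=1/(1-\eta)$. For $\eta=0.8$, it is $5$.

Theorem 1 covers $\beta=1$. From now on, let $\beta<1$ and put
$$t=\frac1{1-\beta},\qquad z^k=t(\omega^k-\beta\omega^{k-1}).$$

### 4.1 Convergence Analysis

**Proof of Theorem 2(a).** Let $f_k=F(\omega^k)-F^*$. Let $\Sigma_k=\|\omega^k-v^k\|^2-2s_kD(\omega^k,v^k)\ge0$ be the slack in (1). The optimality condition of the proximal step gives, for every $x$,
$$2s_k\big(F(\omega^k)-F(x)\big)\le\|v^k-x\|^2-\|\omega^k-x\|^2-2s_kD(x,v^k)-\Sigma_k . \tag{5}$$
Combine the cases $x=\omega^{k-1}$ and $x=\omega^*$ with weights $\beta$ and $1-\beta$. For $\Phi_k=2s_kf_k+t^{-2}\|z^k-\omega^*\|^2$ and large $k$, this yields
$$\Phi_{k-1}-\Phi_k\ge2(s_{k-1}-\beta s_k)f_{k-1}+2s_k\big[\beta D(\omega^{k-1},v^k)+(1-\beta)D(\omega^*,v^k)\big]+\Sigma_k .$$
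We have $s_{k-1}-\beta s_k\ge(1-\beta/\eta)/L$. Thus all terms on the right are nonnegative and summable. This settles the case $\beta<\eta$.

Let $\beta=\eta$. The sequence $z^k$ is bounded, and hence so are $\omega^k$ and $v^k$. The standard inequality $D(x,v)\ge\|\nabla P(x)-\nabla P(v)\|^2/(2L)$ shows that $\nabla P(v^k)$ and $\nabla P(\omega^k)$ both tend to $\nabla P(\omega^*)$.

Put $\epsilon_k=\|\nabla P(\omega^k)-\nabla P(v^k)\|$ and $g_k=\|\omega^k-v^k\|/s_k$. By convexity, $D(\omega^k,v^k)\le\epsilon_ks_kg_k$. Consequently,
$$g_k^2-2\epsilon_kg_k\le L^2\Sigma_k\to0,$$
and $g_k\to0$. Finally, (5) gives $f_k\le g_k\|v^k-\omega^*\|\to0$. $\blacksquare$

### 4.2 A Descent and a Return

Assume $\eta<\beta<1$ and $\Omega=0$. The test (1) becomes
$$P(\omega)\le P(v)-\tfrac s2\|\nabla P(v)\|^2.$$
Call $d_k=v^k-\omega^k$ the *kick* at time $k$. With constant momentum,
$$z^k=z^{k-1}-td_k,\qquad \omega^k=\beta\omega^{k-1}+(1-\beta)z^k . \tag{6}$$
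A kick $d_l$ therefore displaces $\omega^k$ for $k\ge l$, and $v^k$ for $k>l$, by $-t(1-\beta^{k-l+1})d_l$. This rule defines a trajectory indexed by all integers from its limit at $-\infty$ and a summable sequence of kicks.

Given a point $x^{\rm in}$ and affine functions $\ell_0,\dots,\ell_T$, define two such trajectories.

- The *descent* $(\omega^k,v^k)$ starts at $x^{\rm in}$. Its kicks are $\theta^k\nabla\ell_{\max(k,0)}$ for $k\le T$, and zero afterwards. Denote its limit by $x^{\rm out}$.
- The *return* $(\bar\omega^i,\bar v^i)$ starts at $x^{\rm out}$. Its kicks are $\theta^id_*$ for $i\le0$, and zero afterwards, where $d_*=(1-\eta)(x^{\rm out}-x^{\rm in})/t$.

The return moves monotonically along the segment from $x^{\rm out}$ to $x^{\rm in}$. At time $i\ge0$, the point $\bar\omega^i$ has covered the fraction
$$\chi_i=1-\frac{(1-\eta)\beta^{i+1}}{1-\beta\eta}\in(0,1). \tag{7}$$
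Set $h(x)=\langle d_*,\,x-\frac12(\bar\omega^0+\bar\omega^1)\rangle$. Along the return, $h$ is positive for $i\le0$, negative for $i\ge1$, and bounded away from zero.

**Lemma 4.** *There are $T\ge1$, a point $x^{\rm in}$, affine functions $\ell_0,\dots,\ell_T$ and a constant $\ell_{T+1}$ such that $x^{\rm out}\ne x^{\rm in}$ and the following hold, with $\varphi=\max_{j\le T+1}\ell_j$.*

*(A) On the closure of $\{\omega^k,v^k:k<0\}$, the unique largest piece is $\ell_0$.*

*(B) For $0\le k\le T$, the unique largest piece at $v^k$ is $\ell_k$, and $\varphi(\omega^k)<\varphi(v^k)-\frac12\theta^k\|\nabla\ell_k\|^2$.*

*(C) The unique largest piece is $\ell_{T+1}$ at every $\omega^k$ with $k>T$, and on the segment $[x^{\rm out},\bar\omega^1]$.*

*(D) $\inf_{k\ge T}h(\omega^k)>0$.*

*(E) At every $\bar\omega^i$ with $i\ge2$, there is a unique largest piece $\ell_{j(i)}$. Moreover, $j(i)=0$ for large $i$.*

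Appendix B gives the construction. It is the only place where $\beta>\eta$ is needed.

### 4.3 Closing the Cycle

**Proof of Theorem 2(b).** Fix the objects in Lemma 4. Let $N$ be large and $G=\theta^{-N}$. Add one coordinate $\zeta$, which will force the step size to collapse, and define
$$f(x,\zeta)=\max\Big\{\ell_0(x),\dots,\ell_T(x),\ \ell_{T+1}+\max\{Gh(x),\,G\zeta,\,-G^2\zeta\}\Big\}.$$

*Step 1: a periodic prescription.* Label the times in one period by $k=-N,\dots,N$. At time $k$, prescribe the step $\theta^k$ and the gradient of the following piece.

| Time | Piece |
|---|---|
| $k=-N$ | $\ell_{T+1}+G\zeta$ |
| $-N<k\le0$ | $\ell_{j(k+N+1)}$, with $\ell_{T+1}$ replaced by $\ell_{T+1}-G^2\zeta$ |
| $1\le k\le T$ | $\ell_k$ |
| $T<k\le N$ | $\ell_{T+1}+Gh$ |

The kicks of the descent and the return sum to zero. Hence the sum of the prescribed kicks over one period has $x$-part $O(G)$ and $\zeta$-part $(1+o(1))G^2$.

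The steps that use $\ell_T$ have total size $\theta^T+O(G)$. We can therefore add a linear function of $(x,\zeta)$ with gradient $O(G)$ to $\ell_T$ so that the kicks sum to exactly zero. Make this change in $f$ as well. The $\zeta$-kicks are now $G^2$ at time $-N$ and $-(1+o(1))G^2$ at time $T$. All other $\zeta$-kicks have total magnitude $O(G^3)$.

Take $L=\theta^{N'}$, with $N'-N$ large enough that the momentum is constant after $N'-N$ iterations. The run starts at rest. At times $1-N'\le k\le0$, prescribe the step $\theta^k$ and the piece $\ell_0$. From time $1$ onwards, follow the table periodically. Choose the starting point so that
$$z^T=(x^{\rm out},\nu G^2),\qquad\text{where }\tfrac12<\nu<\min\{1,\tfrac\theta2\}\text{ is fixed}.$$

*Step 2: the resulting trajectory.* By (6), $z^k$ is periodic from time $0$, and $\omega^k$ is an exponentially weighted average of the current and earlier $z$'s. Consequently, the $x$-parts of $\omega^k$ and $v^k$ are within $o(1)$ of:

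- the descent at time $k$, for $|k|\le N/2$ and during the initial stretch;
- the return at time $k-N$, for $N/2<k\le N$;
- the return at time $k+N+1$, for $-N\le k<-N/2$ in later periods.

These estimates, as $N\to\infty$, are uniform in the period and in $N'$.

Similarly, $\zeta=O(G^2)$ throughout. At each query point $v^{-N}$ of the periodic part, $\zeta=(\nu+o(1))G^2$. From that kick until just before the kick at time $T$, and during the initial stretch,
$$\zeta\le(\nu-1+o(1))G^2<0. \tag{8}$$

*Step 3: the line search follows the prescription.* Consider the initial stretch before time $0$, the times $-N<k<0$, and the times $T<k\le N$. At these times, the prescribed piece is strictly largest at both $v^k$ and $\omega^k$. This follows from (A), (C), (D), (E), the sign of $h$, and (8). The objective decreases by $s_k\|\nabla f(v^k)\|^2$, so the first trial is accepted. At times $0\le k\le T$, property (B) gives the prescribed gradient and acceptance of the first trial.

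At time $-N$ of the periodic part, property (C) and $h<0$ show that the active piece is $\ell_{T+1}+G\zeta$. Since $f\ge\ell_{T+1}$ everywhere, no trial can decrease $f$ by more than $(\nu+o(1))G^3$. A trial $s\ge\theta G$ requires a decrease of at least $\theta G^3/2$, so it is rejected. The trial $s=G$ reaches the value $\ell_{T+1}+O(G^4)$ and requires a decrease of only $G^3/2$, so it is accepted.

*Step 4: smoothing.* Fix $N$ large. The strict comparisons above have positive margins independent of the period and of $N'$. Also, $f(\omega^k)-\ell_{T+1}$ has a positive lower bound. This follows from (8) before time $T$, and from $h>0$ at times $T,\dots,N$.

Let $P$ be the convolution of $f$ with a smooth symmetric probability density supported in a ball of radius $\varepsilon$. Then $P$ is convex, has a Lipschitz gradient, and satisfies $f\le P\le f+O(\varepsilon)$. It agrees with $f$ wherever $f$ is affine on the surrounding $\varepsilon$-ball. For small $\varepsilon$, all gradients and all decisions in Step 3 are therefore unchanged.

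The function $P$ is bounded below by the smoothing of $\ell_{T+1}+\max(G\zeta,-G^2\zeta)$, and it equals this smoothing near $(\bar\omega^1,0)$. Hence it attains a minimum of value $\ell_{T+1}+O(\varepsilon)$. Choose $\varepsilon$ small enough to preserve the positive gap. Then choose $N'$ large enough that $L$ is valid. $\blacksquare$

## 5. Connections to Related Studies

### 5.1 Connection to Accelerated Backtracking Methods

Beck and Teboulle (2009) proved the $O(1/k^2)$ rate for nonincreasing steps. Increasing steps are allowed by Nesterov (2013), Becker et al. (2011), Scheinberg et al. (2014), Calatroni and Chambolle (2019), and Aujol et al. (2023). These methods recompute the momentum and the extrapolated point for each trial. They provide a valid accelerated replacement for the FGM solver, at the cost of further gradient evaluations.

In our notation, the sufficient condition of Scheinberg et al. is
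$$s_k\varrho_k(\varrho_k-1)\le s_{k-1}\varrho_{k-1}^2.$$
For constant momentum it reads $\beta s_k\le s_{k-1}$. The potential in Section 4.1 comes from this line of work, and the case $\beta<\eta$ is a direct application of it. Our contribution to the threshold is the boundary case and the proof that no larger momentum is safe. We are not aware of an earlier divergence example for this line search.

### 5.2 Connection to Counterexamples for Momentum Methods

Lessard et al. (2016) and Goujaud et al. (2023) constructed cycles for the heavy-ball method with fixed steps. We borrow the general idea of prescribing a cycle and fitting a convex function to it. Assran and Rabbat (2020) showed that Nesterov's method can diverge on finite sums of quadratics when the components are sampled. In our examples the objective is fixed, the gradients are exact, and the line search itself selects every harmful step.

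Maxima of affine functions that reveal one new direction per query go back to Nemirovski and Yudin (1983). Appendix B adapts this device so that the iterate moves far enough away to be sent back to its starting point.

## 6. Conclusions

An optimistic line search tolerates a constant momentum exactly when that momentum is at most the backtracking factor $\eta$. With the usual accelerated momentum, it can diverge exponentially in two variables, including on a subproblem of FGM.

The examples are ill-conditioned and specially tuned, so they do not show how often failure occurs on real data. They also do not affect the analysis of the outer cutting plane method with exactly solved subproblems. We have not determined the smallest dimension needed in Theorem 2(b), or the threshold for quadratics alone.

## Appendix A. Proof of Lemma 2

**Choice of the constants.** Let $c_0=\eta(1-\eta)^2/24$, so that $3c_0\sum_{l\le0}(1-l)\theta^{l+1}=1/8$. For $|c'|\le3c_0$, consider
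$$\psi_i=1-c'\sum_{l<i}(i-l+1)\theta^{l+1}\psi_l\qquad(i\le0). \tag{9}$$
The linear operator on the right has norm at most $1/8$ on bounded sequences. Thus (9) has a unique bounded solution, which is analytic in $c'$ and satisfies $|\psi_i-1|\le1/7$.

Let $E=\{0\}\cup\{\theta^j:j\in\mathbb Z,\ j\le1\}$, a countable compact set. For $\epsilon\in E$, put $\epsilon_0=\epsilon$ and $\epsilon_l=\theta^{l+1}$ for $l<0$. Define
$$X=1-c'\sum_{l\le0}(1-l)\epsilon_l\psi_l,\qquad V=-c'\sum_{l\le0}\epsilon_l\psi_l .$$
For $c'>0$, we have $6/7\le X\le1$ and $6c'/7\le-V\le1/7$.

For each $\epsilon\in E$ and each integer $i\ge0$, the function $X+iV$ is analytic in $c'$ and equals one at $c'=0$. Together, these functions have only countably many zeros. Choose $c\in(0,c_0)$ so that none of $c,\ c/\theta,\ 2c$ is such a zero. There is then $\gamma>0$ with
$$|X+iV|\ge2\gamma(1+i)(|X|+|V|) \tag{10}$$
for all $i\ge0$, all $\epsilon\in E$, and these three values of $c'$. For large $i$, this follows from the lower bound on $|V|$. For the finitely many remaining $i$, it follows from compactness of $E$.

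**Part (i).** By (3), $b_l=(1-e_l)\hat b_l$, where
$$0\le e_l\le3\mu s_l,\qquad e_l=(1+\xi'+o(1))\mu s_l.$$
Put $W_{il}=1+\beta_l+\beta_l\beta_{l+1}+\dots+\beta_l\cdots\beta_{i-1}$. Then $W_{il}\le i-l+1$. For fixed $i-l$ and $l\to\infty$, we have $W_{il}\to i-l+1$. For $k<i\le k'$,
$$\hat b_i=\phi_i-\sum_{k<l<i}W_{il}e_l\hat b_l,\qquad \phi_i=b_k+(W_{ik}-1)u_k. \tag{11}$$

Regularity gives $|u_k|\ge\gamma A_k$. Fix $i_0$ with $\gamma(i_0-1)\ge2$. For large $N$, we have $|\phi_i|\ge\gamma A_k$ when $1\le i-k<i_0$, and $|\phi_i|\ge A_k$ when $i-k\ge i_0$. In the second range, $|\phi_l|\le|\phi_i|$ for $k<l<i$, because $\phi_l$ lies between $b_k$ and $\phi_i$. Also $|\phi_i|\le(N+3)A_k$ throughout.

Divide (11) by $\phi_i$ to obtain a linear system for the ratios $\hat b_i/\phi_i$. The rows with $i-k<i_0$ have absolute sum $O(1/S)$. By the choice of $c_0$, every other row has absolute sum at most $\theta^{i-k'}/8+o(1)$. Hence $|\hat b_i/\phi_i-1|\le1/3$, which proves the bounds on $\hat b_i$.

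Next, $W_{k'k}\to\infty$, so $|\phi_{k'}|/A_k\to\infty$. For each fixed $l\le0$, it follows that $\phi_{k'+l}/\phi_{k'}\to1$ and $|\hat b_{k'+l}|\to\infty$. Since $|I_2|\le5$, we obtain
$$e_{k'+l}=c\epsilon_l+o(1),\qquad\text{with }\epsilon=s/S.$$
After shifting the indices by $k'$, the coefficients of the divided system converge to those of (9) with $c'=c$. They have a summable geometric majorant, so the operators converge in norm and the solutions converge as well.

The final position and velocity are
$$b_{k'}=\phi_{k'}-\sum_{k<l\le k'}W_{k'l}e_l\hat b_l,$$
$$u_{k'}=\beta_k\cdots\beta_{k'-1}u_k-\sum_{k<l\le k'}\beta_l\cdots\beta_{k'-1}e_l\hat b_l .$$
Therefore $(b_{k'},u_{k'})/\phi_{k'}=(X,V)+o(1)$, uniformly in $\epsilon$. Inequality (10) gives regularity. The bounds on $A_{k'}$ follow from those on $\phi_{k'}$.

**Part (ii).** The run starts at rest, so (11) holds with $\phi_i=b_0$ and summation over $1\le l<i$. The same estimate gives $|\hat b_i/b_0-1|\le1/3$.

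In the first case, $\xi'=0$, and the limiting parameters are $c'=c/\theta$ and $\epsilon=\theta$. In the second case, all the $\hat b_i$ lie in $[0,3/2]$, so $\xi'=1$. The limiting parameters are then $c'=2c$ and $\epsilon=\theta$. In both cases $(b_k,u_k)=(X,V)+o(1)$, and (10) completes the proof. $\blacksquare$

## Appendix B. Proof of Lemma 4

**Parameters.** Since $\beta>\eta$, we can choose $H$ and then $R>1$ such that
$$\frac1{2(1-\eta)}<H<\min\Big\{\frac t2,\frac1{1-\eta}\Big\},\qquad H_0:=\frac t{1+R^2}>H .$$
We next choose a small $\epsilon>0$, a large integer $M$, and a large integer $K\ge3$, in that order. Put $r=R^{1/M}$, $q=r^2\eta$ and $T=KM-1$. Since $q\to\eta$ as $M\to\infty$, we may assume
$$q<\beta,\qquad \epsilon<H_0-H,\qquad \epsilon<1-(1-q)H,\qquad q(H+\epsilon)<H-\epsilon-\tfrac12. \tag{12}$$

**The descent.** Let $\mathbf e_0,\dots,\mathbf e_T$ be an orthonormal basis, and set $\mathbf e_{j+KM}=-\mathbf e_j$ for $0\le j<M$. With $\mathbf u_j=r^j\mathbf e_j$, define
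$$d_j=\frac{\mathbf u_j-\mathbf u_{j+M}}t\quad(0\le j\le T),\qquad d_j=\theta^jd_0\quad(j<0),$$
$$x^{\rm in}=\sum_{j=0}^{M-1}\mathbf u_j+t\sum_{j<0}d_j .$$
These kicks lead to $x^{\rm out}=-R^K\sum_{j=0}^{M-1}\mathbf u_j$. Every point of the descent has the form
$$\sum_{j=0}^{M-1}\mathbf u_j-t\sum_{j=0}^T\pi_jd_j .$$

For $j\ge1$, the coefficient $\pi_j$ is zero before kick $j$. After that kick, it equals $1-\beta^{k-j+1}$ at time $k$. The coefficient $\pi_0$ increases from $-\eta/(1-\eta)$ to $1$. It is negative at $v^0$, and equals $1-\beta^{k+1}/(1-\beta\eta)$ after kick $0$.

Let $U_j(x)=\langle d_j,x\rangle/\|d_j\|^2$. Use the conventions $\pi_j=1$ for $j<0$ and $\pi_j=0$ for $j>T$. Expanding in the basis gives
$$U_j=H_0(\pi_{j-M}+R^2\pi_{j+M})-t\pi_j+\iota_j. \tag{13}$$
The term $\iota_j$ vanishes except in the first and last blocks of $M$ indices. For $0\le j<M$ and $j'=j+(K-1)M$,
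$$\iota_j=-H_0R^K\pi_{j'}\le0,\qquad 0\le\iota_{j'}=H_0R^{2-K}(1-\pi_j)=O(R^{-K}).$$

**The affine pieces.** Define the heights
$$h_0=U_0-U_0(v^0)+H,\qquad h_j=U_j-H_0+H\quad(j\ge1).$$
By (13), $U_0(v^0)>H_0$. Thus $h_j\le U_j-(H_0-H)$ for every $j$. With $w=\|d_0\|^2$, set
$$\ell_j=wq^jh_j\quad(0\le j\le T),\qquad \ell_{T+1}=wq^{T+1}H .$$
Then $\theta^j\nabla\ell_j=d_j$, as required, and $\theta^j\|\nabla\ell_j\|^2=wq^j$.

For large $M$ and $K$, equation (13) gives $h_j(v^j)\ge H-\epsilon$. At both $\omega^k$ and $v^k$, it also gives
$$h_j\le\begin{cases}H+\epsilon,& k<j,\ j\ge1,\\ H+\epsilon-(1+\beta+\dots+\beta^{k-j}),& j<k<j+M,\\ \epsilon-(H_0-H)<0,& k\ge j+M.\end{cases} \tag{14}$$
For $j=0$, the middle bound holds because the kicks before time $0$ only decrease $h_0$ further. The last bound uses $U_j\le t(1-\pi_j)+\iota_j$ and $1-\pi_j=O(\beta^M)$.

Since $q<\beta$, we have
$$H(1-q^{i+1})\le(1-q)H\,(1+\beta+\dots+\beta^i).$$
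By (12), the middle bound in (14) is therefore less than $q^{k-j+1}H$. We conclude that, at $\omega^k$ and $v^k$,
$$\ell_j<wq^{k+1}H\qquad(0\le j\le T,\ j<k). \tag{15}$$

**Property (A).** Before time $0$, we have $\ell_0\ge wH$. Every other piece is at most $wq(H+\epsilon)<wH$.

**Property (B).** By (14) and (15), every piece other than $\ell_k$ is at most $wq^{k+1}(H+\epsilon)$ at both $v^k$ and $\omega^k$. On the other hand,
$$\ell_k(v^k)\ge wq^k(H-\epsilon),\qquad \ell_k(\omega^k)=\ell_k(v^k)-wq^k.$$
The last inequality in (12) gives both claims.

**Property (C).** Inequality (15) covers $\omega^k$ for $k>T$, and (14) gives $h_j(x^{\rm out})<0$ for all $j$. By convexity, it remains to check
$$\bar\omega^1=(1-\chi_1)x^{\rm out}+\chi_1x^{\rm in}.$$
For $j\ge M$, equation (13) gives $U_j\le\epsilon$ at both $x^{\rm out}$ and $x^{\rm in}$, so $h_j(\bar\omega^1)<0$. For $j<M$, it gives
$$U_j(x^{\rm out})=-H_0R^K,\qquad U_j(x^{\rm in})\le H_0+\frac{t\eta}{1-\eta}.$$
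By (7), $\chi_1<1$ is independent of $K$. Thus $h_j(\bar\omega^1)<0$ for large $K$.

**Property (D).** For $k\ge T$,
$$\|\omega^k-x^{\rm out}\|\le t\sum_{l\le T}\beta^{k-l+1}\|d_l\|\le tR^K\sqrt{1+R^2},$$
whereas $\|x^{\rm in}-x^{\rm out}\|\ge R^K\sqrt M$. For large $M$, the first distance is less than $\chi_0$ times the second. The definition of $h$ gives the claim.

**Property (E).** Since $\bar\omega^i\to x^{\rm in}$, property (A) covers all large $i$. A small perturbation of the constant terms of the $\ell_j$ removes ties at the finitely many remaining points. It leaves both trajectories unchanged. It also preserves (A)–(C), which are strict inequalities on compact sets. $\blacksquare$
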